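# Almost everywhere convergence of resolvent iterations for common zeros of linear Markov accretive operators: the exact class is $L\log\log L$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the integrability needed for almost everywhere convergence of the averaged resolvent iteration for a finite family of linear, sectorial, m-accretive operators with Markov resolvents on a probability space. The resolvent parameter is fixed, and the iteration is taken with or without a constant anchor. It converges almost everywhere for all data in $L\log\log L$, and no larger Orlicz class has this property for all such families. The result follows from a weak type maximal inequality which also covers products of resolvents. In particular, the powers of any finite product of conditional expectations converge almost everywhere on $L\log\log L$, and this class is optimal already for two factors. This closes the gap between Rota's $L\log L$ theorem and Ornstein's counterexample in $L^1$.

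*Keywords:* Accretive operator, common zero, viscosity iteration, conditional expectation, maximal inequality, almost everywhere convergence.

*2020 MSC:* 47A35, 47H06, 47J25, 37A30, 60J35.

## 1. Introduction

Let $(\Omega,\mathcal F,\mu)$ be a standard probability space. All functions are real, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$, and $\int g$ stands for $\int g\,d\mu$. A *Markov operator* is a positive linear operator $T$ on $L^1$ such that $T1=1$ and $\int Tg=\int g$. It is nonexpansive on every $L^p$. We write $F(T)=\{g\in L^2:Tg=g\}$.

Let $A$ be a linear, possibly multivalued, m-accretive operator in $L^2$, with resolvents $J_r^A=(I+rA)^{-1}$ and zero set $N(A)=F(J_r^A)$. We call $A$ *Markov accretive* if its resolvents extend to Markov operators and, for some $K\geqslant1$,

$$|\langle g',h\rangle|\leqslant K\langle g',g\rangle^{1/2}\langle h',h\rangle^{1/2},\qquad g'\in Ag,\ h'\in Ah. \tag{1.1}$$

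The negative generator of a symmetric Markov semigroup is an example. Another is given by a sub-$\sigma$-field $\mathcal G$: put $Ag=L^2(\mathcal G)^\perp$ for $g\in L^2(\mathcal G)$. Every resolvent of this operator is the conditional expectation given $\mathcal G$.

Building on Moudafi [12] and Zegeye and Shahzad [19], Wang, Li and Pan [18] studied the scheme

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\sum_{i=1}^l a_iJ_{r_n}^{A_i}x_n,$$

where $f$ is a contraction, the $A_i$ are accretive and may be nonlinear, $a_i>0$ and $\sum a_i=1$. They stated strong convergence to a common zero in strictly convex reflexive spaces with a weakly continuous duality mapping. Their conditions on $\{\alpha_n\}\subset(0,1)$ are

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.2}$$

The model for such spaces is $\ell^p$, where strong convergence gives convergence at every point. On a general measure space it does not. We ask for which data the scheme converges almost everywhere, in the case of Markov accretive operators, $f\equiv u$ and $r_n\equiv r$:

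$$x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n,\qquad S=\sum_{i=1}^l a_iJ_r^{A_i}. \tag{1.3}$$

Since (1.2) lets the anchor act arbitrarily slowly, this leads to a classical question about the powers of a Markov operator.

Burkholder and Chow [2] proved that $(PQ)^nu$ converges almost everywhere when $P,Q$ are conditional expectations and $u\in L^2$. Stein [16] obtained this for $u\in L^p$, $p>1$, from his maximal theorem for self-adjoint operators. Rota's martingale dilation [15] gives the same conclusion for $u\in L\log L$. Ornstein [14] showed that it can fail for $u\in L^1$.

For a product of three or more conditional expectations the reduction to a self-adjoint operator is not available. Delyon and Delyon [6] proved convergence for $u\in L^2$, as conjectured by Burkholder, and Cohen [4] proved it for $u\in L^p$, $p>1$. Le Merdy and Xu [11] proved an $L^p$ maximal theorem for positive analytic contractions. Cohen, Cuny and Lin [5] treated convex combinations of products, again for $p>1$. To our knowledge, the best sufficient conditions have remained $L\log L$ for two factors and $L^p$, $p>1$, for more.

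We prove that the exact condition, for (1.3) and for any number $l\geqslant 2$ of conditional expectations, is

$$\int\Phi(|u|)<\infty,\qquad \Phi(t)=t\log\log(e^e+t).$$

We denote this class by $L\log\log L$. Theorem 3.1 gives the maximal inequality and convergence. Theorem 3.2 shows that every weaker Orlicz condition allows divergence almost everywhere, for suitable operators.

The main new tool bounds a maximal function by the entropy lost along the orbit (Lemma 2.6). It uses the fact that a maximal function is a subsolution where it exceeds the datum. That fact was used for Sobolev estimates by Carneiro and Svaiter [3] and by Bortz, Egert and Saari [1]. A bisection of Rademacher–Menshov type then shows that observing $2^N$ times in each dyadic block costs only a factor $N$ (Lemma 2.7). A similar logarithmic cost occurs for ball averages in Naor and Tao [13]. In the counterexample, the idea of releasing mass after prescribed delays comes from Ornstein [14]; see also Tao [17]. We replace their inductive constructions by one explicit chain which attains the sharp order.

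## 2. Preliminaries

For a Markov operator $T$ put $D(g)=D_T(g)=\|g\|_2^2-\|Tg\|_2^2$. Then $D^{1/2}$ is a seminorm dominated by $\|\cdot\|_2$. We say that $T$ satisfies the *sector condition* with constant $K\geqslant1$ if

$$|\langle g-Tg,h\rangle|\leqslant K\,D(g)^{1/2}D(h)^{1/2},\qquad g,h\in L^2. \tag{2.1}$$

The choice $h=g-Tg$ gives

$$\|g-Tg\|_2\leqslant KD(g)^{1/2}. \tag{2.2}$$

Below, $C$ denotes constants depending only on $K$. We write $s\wedge t=\min(s,t)$ and $I_k=\{2^k,2^k+1,\dots,2^{k+1}\}$ for $k\geqslant1$.

Every Markov operator has a stationary pair: random variables $X,Y$ with law $\mu$ such that $\mathbb E[g(Y)\mid X]=Tg(X)$. Since conditional expectation minimizes the mean square error,

$$D(g)=\min_{h\in L^2}\mathbb E\,(g(Y)-h(X))^2. \tag{2.3}$$

Also $\mathbb E\,(g(X)-g(Y))^2=2\langle g-Tg,g\rangle$.

**Lemma 2.1** (Hopf, von Neumann; see [9, 10]). *Let $T$ be a Markov operator.*

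(i) *For $0\leqslant u\in L^1$, the function $u^*=\sup_{n\geqslant1}\frac1n\sum_{s<n}T^su$ satisfies $\mu(u^*\geqslant\lambda)\leqslant\|u\|_1/\lambda$ for all $\lambda>0$.*

(ii) *The space $F(T)+(I-T)L^2$ is dense in $L^2$. The orthogonal projection $\Pi$ onto $F(T)$ vanishes on $(I-T)L^2$ and extends to a Markov operator.*

**Lemma 2.2** (see [7]). *Let $p$ be a real polynomial of degree at most $d$, where $d\geqslant1$, and let $b>0$. Then*

$$\max_{[0,b]}|p|\leqslant2\max_{0\leqslant i\leqslant4d^2}|p(ib/4d^2)|.$$

This follows at once from A. A. Markov's inequality $\max_{[0,b]}|p'|\leqslant2d^2b^{-1}\max_{[0,b]}|p|$.

**Lemma 2.3.** *Condition (2.1) holds for the resolvents of a Markov accretive operator. It holds with $K=1$ for every self-adjoint, positive semidefinite Markov operator. If it holds for $T_1$ and $T_2$, then it holds, with some constant, for $T_2T_1$ and for $aT_1+(1-a)T_2$, $0<a<1$. Both of these operators have fixed point set $F(T_1)\cap F(T_2)$.*

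*Proof.* Let $T=J_r^A$, $g'=g-Tg$ and $h'=h-Th$. Then $g'\in rA(Tg)$, $h'\in rA(Th)$, and

$$D(g)=\|g'\|_2^2+2\langle g',Tg\rangle,\qquad \langle g-Tg,h\rangle=\langle g',Th\rangle+\langle g',h'\rangle .$$

So (2.1) follows from (1.1) and the Cauchy–Schwarz inequality. If $T$ is self-adjoint and positive semidefinite, then $0\leqslant I-T\leqslant I-T^2$ as quadratic forms, which gives (2.1) with $K=1$.

Write $D_i,K_i$ for the data of $T_i$. For $T=T_2T_1$ we have $D(g)=D_1(g)+D_2(T_1g)$. By (2.2),

$$D_2(h)^{1/2}\leqslant D_2(T_1h)^{1/2}+\|h-T_1h\|_2\leqslant(1+K_1)D(h)^{1/2}.$$

Splitting $g-Tg=(I-T_1)g+(I-T_2)T_1g$, we obtain (2.1) with $K=K_1+K_2(1+K_1)$.

For $T=aT_1+(1-a)T_2$, convexity gives $D\geqslant aD_1+(1-a)D_2$. So (2.1) holds with $K=\max(K_1,K_2)$. In both cases $Tg=g$ forces $D(g)=0$, and then $T_1g=T_2g=g$ by (2.2). □

In Lemmas 2.4–2.7, $T$ is a Markov operator satisfying (2.1). Estimates of the next kind are well known (see [11]). We include a short proof.

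**Lemma 2.4.** *For $g\in L^2$ and $n\geqslant0$,*

$$\sum_{k\geqslant0}4^k\|(I-T)T^{2^k}g\|_2^2\leqslant25K^2\|g\|_2^2,\qquad \|(I-T)T^n\|_{2\to2}\leqslant\frac{10K}{n+1}.$$

*Proof.* Put $\delta_n=(I-T)T^ng$, $y_k=2^k\|\delta_{2^k}\|_2$ and $e_k=\|T^{2^k}g\|_2^2-\|T^{2^{k+1}}g\|_2^2$. By (2.1),

$$\|\delta_n\|_2^2\leqslant KD(T^ng)^{1/2}D(\delta_n)^{1/2}.$$

Sum over $2^k\leqslant n<2^{k+1}$ and use the Cauchy–Schwarz inequality. Both sums of $D$-terms telescope, and $\|\delta_n\|_2$ is nonincreasing. Hence $2^k\|\delta_{2^{k+1}}\|_2^2\leqslant Ke_k^{1/2}\|\delta_{2^k}\|_2$, that is,

$$y_{k+1}^2\leqslant4Ke_k^{1/2}y_k\leqslant\tfrac12y_k^2+8K^2e_k .$$

Since $y_0\leqslant2\|g\|_2$, summation gives $\sum y_k^2\leqslant(8+16K^2)\|g\|_2^2$. The second estimate is trivial for $n=0$. For $n\geqslant1$ it follows from the first on choosing $k$ with $2^k\leqslant n<2^{k+1}$. □

Let $\kappa$ be the least integer with $2^\kappa\geqslant40eK$. Note that $\kappa\geqslant7$.

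**Lemma 2.5.** *Let $q\geqslant1$ be an integer and $d=2^q$. There are sets $\Lambda_k\subset I_k$, each with at most $2^{\kappa+2q+3}$ points, with the following property. For every $g\in L^2$ there is $W\geqslant0$ such that $\|W\|_2\leqslant C2^{-d}\|g\|_2$ and*

$$\max_{n\in I_k}|T^ng|\leqslant2\max_{t\in\Lambda_k}|T^tg|+W,\qquad k\geqslant1 .$$

*Proof.* For $k\leqslant\kappa+2q+2$ take $\Lambda_k=I_k$. For larger $k$ put $b=2^{k-\kappa}$, and let $\Lambda_k$ consist of the multiples of the integer $b/(4d^2)$ in $I_k$.

For such $k$, divide $I_k$ into $2^\kappa$ intervals $[s,s+b]$. For $0\leqslant j\leqslant b$, Newton's formula with remainder reads

$$T^{s+j}g=\sum_{i<d}\binom ji(T-I)^iT^sg+\sum_{i=0}^{j-d}\binom{j-1-i}{d-1}(T-I)^dT^{s+i}g .$$

At each point of $\Omega$ the first sum is a polynomial in $j$ of degree less than $d$. The second is bounded in absolute value by

$$W_s=\frac{b^{d-1}}{(d-1)!}\sum_{0\leqslant i<b}|(I-T)^dT^{s+i}g| .$$

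Lemma 2.2 therefore gives $|T^{s+j}g|\leqslant2\max_{t\in\Lambda_k}|T^tg|+3W_s$.

Lemma 2.4 with $n=\lfloor2^{k-1}/d\rfloor$ gives

$$\|(I-T)^{d-1}T^{2^{k-1}}\|_{2\to2}\leqslant(20Kd\,2^{-k})^{d-1}.$$

Since $s\geqslant2^k$, $d^{d-1}/(d-1)!\leqslant e^d$ and $20eK2^{-\kappa}\leqslant\frac12$, it follows that

$$\|W_s\|_2\leqslant e\,b\,2^{1-d}\,\|(I-T)T^{2^{k-1}}g\|_2 .$$

Take $W=3(\sum W_s^2)^{1/2}$, the sum being over all these $k$ and $s$. The first estimate of Lemma 2.4 gives $\|W\|_2\leqslant C2^{-d}\|g\|_2$. □

For $\varepsilon>0$ and bounded $g\geqslant0$ define

$$\eta(s)=\int_0^s\log\Big(1+\frac t\varepsilon\Big)dt=(s+\varepsilon)\log\Big(1+\frac s\varepsilon\Big)-s,\qquad H(g)=\int\eta(g).$$

Then $0\leqslant H(Tg)\leqslant H(g)$ by Jensen's inequality. For $s,t>0$,

$$\eta(s+t)-\eta(s)-\eta(t)\leqslant\int_0^t\log\Big(1+\frac sy\Big)dy=(s+t)\log(s+t)-s\log s-t\log t\leqslant s+t .$$

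Hence, for bounded $g,h\geqslant0$,

$$H(g+h)\leqslant H(g)+H(h)+\int(g+h). \tag{2.4}$$

**Lemma 2.6.** *Put $C_0=48K^2$. For every bounded $g\geqslant0$, every $\varepsilon>0$ and every $N\geqslant0$,*

$$\int\Big(\max_{0\leqslant n\leqslant N}T^ng-2g-\varepsilon\Big)^+\leqslant C_0\big(H(g)-H(T^Ng)\big).$$

*Proof.* Put $z_n=T^ng+\varepsilon$ and $M_n=\max_{n\leqslant k\leqslant N}z_k$. Fix $n<N$ and write

$$z=z_n,\quad M=M_n,\quad \psi=z/M\in(0,1],\quad v=\sqrt z,\quad \Gamma=\int\psi\,(z-Tz).$$

Since $T$ preserves integrals,

$$\Delta_n:=H(T^ng)-H(T^{n+1}g)=\mathbb E\Big[z(Y)\log\frac{z(Y)}{Tz(X)}-z(Y)+Tz(X)\Big].$$

**Step 1.** We estimate the increments of $v$. The inequality $s\log(s/t)-s+t\geqslant(\sqrt s-\sqrt t)^2$ gives

$$\mathbb E\big(v(Y)-\sqrt{Tz}(X)\big)^2\leqslant\Delta_n. \tag{2.5}$$

Thus $D(v)\leqslant\Delta_n$ by (2.3), and $\mathbb E(v(X)-v(Y))^2\leqslant2K\Delta_n$ by (2.1). The triangle inequality yields

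$$\|\sqrt z-\sqrt{Tz}\|_2^2\leqslant(1+\sqrt{2K})^2\Delta_n\leqslant6K\Delta_n. \tag{2.6}$$

**Step 2.** We estimate the increments of $\psi$. Positivity of $T$ gives $TM\geqslant M_{n+1}$, and $M_{n+1}=M$ on $\{\psi<1\}$. So $(1-\psi^2)(TM-M)\geqslant0$. Since $\int(TM-M)=0$, we get $\int\psi^2(TM-M)\leqslant0$. Expanding the square and using $\psi M=z$, we find

$$\mathbb E\big[M(Y)(\psi(Y)-\psi(X))^2\big]=2\Gamma+\int\psi^2(TM-M)\leqslant2\Gamma. \tag{2.7}$$

In particular $\Gamma\geqslant0$.

**Step 3.** We show that $\Gamma\leqslant12K^2\Delta_n$. Apply (2.3) to $\psi v$ with $h=\psi\sqrt{Tz}$, and write

$$(\psi v)(Y)-h(X)=v(Y)\big(\psi(Y)-\psi(X)\big)+\psi(X)\big(v(Y)-\sqrt{Tz}(X)\big).$$

Since $v^2\leqslant M$ and $\psi\leqslant1$, estimates (2.5) and (2.7) give $D(\psi v)^{1/2}\leqslant\sqrt{2\Gamma}+\sqrt{\Delta_n}$. By $s^2-t^2\leqslant2s(s-t)$ and (2.1),

$$\begin{aligned}\Gamma&=\mathbb E\big[\psi(X)(v(X)^2-v(Y)^2)\big]\leqslant2\langle v-Tv,\psi v\rangle\\&\leqslant2K\sqrt{\Delta_n}\big(\sqrt{2\Gamma}+\sqrt{\Delta_n}\big)\leqslant\tfrac12\Gamma+(4K^2+2K)\Delta_n .\end{aligned}$$

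The claim follows.

**Step 4.** Let $B(s,t)=(t-s)^2/t$. Convexity in $s$ gives

$$\int\big(B(z_n,M_n)-B(z_{n+1},M_n)\big)\leqslant\int(2\psi-2)(z-Tz)=2\Gamma .$$

Where $M_n\neq M_{n+1}$ we have $M_n=z_n>z_{n+1}$, and there

$$B(z_{n+1},M_n)-B(z_{n+1},M_{n+1})\leqslant\frac{(z_n-z_{n+1})^2}{z_n}\leqslant4(\sqrt{z_n}-\sqrt{z_{n+1}})^2 .$$

Elsewhere the left side vanishes. By Step 3 and (2.6),

$$\int B(z_n,M_n)-\int B(z_{n+1},M_{n+1})\leqslant48K^2\Delta_n .$$

Sum over $n<N$. Since $B(z_N,M_N)=0$ and $B(z_0,M_0)\geqslant(M_0-2z_0)^+$, the lemma follows. □

For $k\geqslant1$ put $\sigma_ku=2^{1-k}\sum_{2^{k-1}\leqslant s<2^k}T^su$.

**Lemma 2.7.** *Let $N\geqslant1$ be an integer, and let each $\Lambda_k\subset I_k$ be nonempty with at most $2^N$ points. For every $0\leqslant u\in L^1$ there is $R\geqslant0$ such that $\int R\leqslant CN\|u\|_1$ and*

$$\max_{t\in\Lambda_k}(T^tu\wedge1)\leqslant2\sigma_ku+(N+1)2^{-N}+R,\qquad k\geqslant1 .$$

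*Proof.* Take $\varepsilon=2^{-N}$ in the definition of $H$, and put $\gamma=\log(1+1/\varepsilon)\leqslant N+1$. Then $0\leqslant\eta'\leqslant\gamma$ on $[0,1]$.

Let $w_n=T^nu\wedge1$ and $m_n=\int w_n$. We have $Tw_n\leqslant w_{n+1}$, so $m_n$ is nondecreasing. Also $m_n\leqslant\|u\|_1$. For $s\leqslant t$ define $V(s,t)=w_t-T^{t-s}w_s$. Then $0\leqslant V(s,t)\leqslant1$, $\int V(s,t)=m_t-m_s$, and

$$V(s,t)=T^{t-b}V(s,b)+V(b,t),\qquad s\leqslant b\leqslant t. \tag{2.8}$$

**Step 1.** Let $a=t_0\leqslant t_1\leqslant\dots\leqslant t_{2^j}=c$ be nonnegative integers and $G=\max_iV(a,t_i)$. We prove by induction on $j$ that

$$\int(G-j\varepsilon)^++C_0H(V(a,c))\leqslant\big(1+C_0\gamma+(2+C_0)j\big)(m_c-m_a). \tag{2.9}$$

For $j=0$ this follows from $H(V(a,c))\leqslant\gamma\int V(a,c)$.

Let $j\geqslant1$ and $b=t_{2^{j-1}}$. Let $G'$ and $G''$ be the corresponding maxima for the two halves of the list, starting at $a$ and at $b$ respectively. Put

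$$V'=V(a,b),\qquad V''=V(b,c),\qquad M=\max_{0\leqslant n\leqslant c-b}T^nV'.$$

By (2.8), $G\leqslant\max(G',G''+M)$, and so

$$(G-j\varepsilon)^+\leqslant(G'-(j-1)\varepsilon)^++(G''-(j-1)\varepsilon)^++(M-\varepsilon)^+ .$$

Lemma 2.6 gives

$$\int(M-\varepsilon)^+\leqslant2(m_b-m_a)+C_0H(V')-C_0H(T^{c-b}V').$$

By (2.4) and (2.8),

$$C_0H(V(a,c))\leqslant C_0H(T^{c-b}V')+C_0H(V'')+C_0(m_c-m_a).$$

On addition the terms $H(T^{c-b}V')$ cancel. So the left side of (2.9) exceeds the sum of the left sides for the two halves by at most $(2+C_0)(m_c-m_a)$. This proves (2.9).

Apply (2.9) with $j=N$ to the list formed by $2^{k-1}$ and the points of $\Lambda_k$, repeated if necessary. For $G_k=\max_{t\in\Lambda_k}V(2^{k-1},t)$ we obtain

$$\sum_{k\geqslant1}\int(G_k-N\varepsilon)^+\leqslant CN\sum_{k\geqslant1}(m_{2^{k+1}}-m_{2^{k-1}})\leqslant CN\|u\|_1. \tag{2.10}$$

**Step 2.** We control the orbits of the functions $w_s$. Put $\Theta_n=\gamma m_n-H(w_n)$, so that $0\leqslant\Theta_n\leqslant\gamma\|u\|_1$. For $s\leqslant t$, the bound on $\eta'$ gives $H(w_t)-H(T^{t-s}w_s)\leqslant\gamma(m_t-m_s)$. Hence

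$$0\leqslant H(w_s)-H(T^{t-s}w_s)\leqslant\Theta_t-\Theta_s .$$

In particular $\Theta_n$ is nondecreasing. For $2^{k-1}\leqslant s<2^k$ let

$$R_s=\Big(\max_{0\leqslant n\leqslant2^{k+1}-s}T^nw_s-2w_s-\varepsilon\Big)^+ .$$

By Lemma 2.6,

$$\int R_s\leqslant C_0(\Theta_{2^{k+1}}-\Theta_{2^{k-1}}). \tag{2.11}$$

**Step 3.** Let $2^{k-1}\leqslant s<2^k$ and $t\in\Lambda_k$. By (2.8), $V(s,t)\leqslant V(2^{k-1},t)\leqslant G_k$. Therefore

$$w_t=T^{t-s}w_s+V(s,t)\leqslant2T^su+(N+1)\varepsilon+R_s+(G_k-N\varepsilon)^+ .$$

Averaging over $s$ gives the asserted inequality with

$$R=\sum_{k\geqslant1}\Big(2^{1-k}\sum_{2^{k-1}\leqslant s<2^k}R_s+(G_k-N\varepsilon)^+\Big).$$

By (2.10) and (2.11), $\int R\leqslant CN\|u\|_1$. □

The last lemma provides the matching example.

**Lemma 2.8.** *There are absolute constants $c,\beta_0>0$ with the following property. For every $0<\beta\leqslant\beta_0$ there are a finite probability space, two conditional expectations $P,Q$ on it, and a set $E$ of measure $\beta$ such that*

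$$\mu\Big(\sup_nT^n1_E\geqslant c\,\beta\log\log\frac1\beta\Big)\geqslant\frac18$$

*both for $T=PQ$ and for $T=\frac12(P+Q)$.*

*Proof.* Let $m$ be the largest integer for which $L=36\cdot16^m$ satisfies $2L^L\leqslant1/\beta$. If $\beta_0$ is small enough, then $m\geqslant1$. By maximality, $\log\log(1/\beta)$ is at most an absolute constant times $m$. Choose $\rho\in(0,1/L]$ with $\sum_{i=0}^L\rho^{-i}=1/\beta$.

**Step 1.** We construct a reversible Markov chain in continuous time. Its state space and probability measure are

$$Z=\{0,1\}^m\times\{0,\dots,L\},\qquad \nu(x,i)=\beta\,2^{-m}\rho^{\,i-L}.$$

We call $i$ the level. The top level $E_0=\{i=L\}$ has measure $\beta$, and level $0$ has measure at least $1-\rho\geqslant\frac12$. Put

$$\tau(x)=1+\sum_{j=1}^mx_j4^{-j}\in[1,4/3].$$

The transitions are as follows.

- For $1\leqslant i\leqslant L$, the chain jumps from $(x,i)$ to $(x,i-1)$ at rate $L/\tau(x)$, and back at rate $\rho L/\tau(x)\leqslant1$.
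- On level $0$ there are independent Poisson clocks of rates $4^j$, $1\leqslant j\leqslant m$. When clock $j$ rings, the digits $x_j,\dots,x_m$ are replaced by independent fair digits.

Both kinds of transition satisfy detailed balance for $\nu$. Let $p_t$ be the transition probabilities and $U_t$ the semigroup. By reversibility and $\rho^L\geqslant\beta$,

$$U_t1_E{}_{_0}(y,0)=\rho^L\sum_xp_t\big((x,L),(y,0)\big)\geqslant\beta\sum_xp_t\big((x,L),(y,0)\big). \tag{2.12}$$

Let $p_t^0$ refer to the chain with the upward jumps removed. These jumps have rate at most $1$ in every state, so $p_t\geqslant e^{-t}p^0_t$ entrywise.

**Step 2.** We estimate (2.12) at time $t=\tau(y)$. Fix $j$ with $y_j=1$. Let $x$ agree with $y$ in its first $j-1$ digits and have $x_j=0$. There are $2^{m-j}$ such $x$, and each satisfies

$$\tfrac23\,4^{-j}\leqslant\tau(y)-\tau(x)\leqslant\tfrac43\,4^{-j}.$$

Start the chain without upward jumps at $(x,L)$. Its arrival time $\theta$ at level $0$ has mean $\tau(x)$ and variance $\tau(x)^2/L\leqslant2/L$. By Chebyshev's inequality, $|\theta-\tau(x)|\leqslant\frac13 4^{-m}$ with probability at least $\frac12$. In that case

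$$\tfrac13\,4^{-j}\leqslant\tau(y)-\theta\leqslant\tfrac53\,4^{-j}.$$

Given such a $\theta$, consider the event that during $[\theta,\tau(y)]$ clock $j$ rings and clocks $1,\dots,j-1$ do not. Since $\sum_{i<j}4^i\leqslant4^j/3$, its probability is at least $(1-e^{-1/3})e^{-5/9}>\frac17$. On this event the first $j-1$ digits are unchanged and the others are uniformly distributed. Hence

$$p^0_{\tau(y)}\big((x,L),(y,0)\big)\geqslant\tfrac1{14}\,2^{-(m-j+1)} .$$

Different values of $j$ give disjoint sets of $x$. Summing in (2.12), we obtain

$$U_{\tau(y)}1_{E_0}(y,0)\geqslant\frac{\beta}{28e^2}\sum_{j=1}^my_j .$$

At least half of all $y$ have $\sum y_j\geqslant m/2$. So there is a set $Z_0\subset Z$ with $\nu(Z_0)\geqslant\frac14$ such that, for each $z\in Z_0$ and some time $t_z$,

$$U_{t_z}1_{E_0}(z)\geqslant\frac{\beta m}{56e^2}. \tag{2.13}$$

**Step 3.** We pass to conditional expectations. For $\delta>0$ give $Z\times Z$ the symmetric probability measure $\mu(z,z')=\nu(z)p_\delta(z,z')$. Let $P$ and $Q$ be the conditional expectations given the first and the second coordinate, and let $E=E_0\times Z$. Then $\mu(E)=\beta$.

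The operator $Q$ sends $g(z)$ to $U_\delta g(z')$, and $P$ sends $g(z')$ to $U_\delta g(z)$. On the diagonal this gives

$$(PQ)^n1_E(z,z)=U_{2n\delta}1_{E_0}(z),\qquad \Big(\frac{P+Q}2\Big)^n1_E(z,z)=\Big(\frac{I+U_\delta}2\Big)^n1_{E_0}(z).$$

Take $n=\lfloor t_z/(2\delta)\rfloor$ in the first formula and $n=\lfloor2t_z/\delta\rfloor$ in the second. Since $Z$ is finite, both expressions tend to $U_{t_z}1_{E_0}(z)$ as $\delta\to0$. Moreover $\mu\{(z,z):z\in Z_0\}\to\nu(Z_0)$. By (2.13), any sufficiently small $\delta$ proves the lemma. □

## 3. Main results

**Theorem 3.1.** *Let $T$ be a Markov operator satisfying the sector condition (2.1). For example, $T$ may be any operator formed from resolvents of Markov accretive operators by finitely many products and convex combinations. Let $\Pi$ be as in Lemma 2.1. Then, with $C$ depending only on $K$, the following hold.*

(i) *For every $u\in L\log\log L$ and $\lambda>0$,*

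$$\mu\Big(\sup_{n\geqslant0}|T^nu|>\lambda\Big)\leqslant C\int\frac{|u|}{\lambda}\log\log\Big(e^e+\frac{|u|}\lambda\Big). \tag{3.1}$$

(ii) *For every $u\in L\log\log L$, $T^nu\to\Pi u$ almost everywhere.*

(iii) *For every $u\in L\log L$,*

$$\int\sup_{n\geqslant0}|T^nu|\leqslant C\Big(1+\int|u|\log(1+|u|)\Big).$$

*Proof.* The example is covered by Lemma 2.3. In (i) we may assume $u\geqslant0$ and $\lambda=1$.

**Step 1.** We split $u$ by height. For $m\geqslant0$ put

$$q_m=2^m,\qquad d_m=2^{q_m},\qquad h_m=2^{d_m},\qquad N_m=\kappa+2q_m+3 .$$

Write $u=\sum_mu_m$, where $u_0=u1_{\{u\leqslant h_0\}}$ and $u_m=u1_{\{h_{m-1}<u\leqslant h_m\}}$ for $m\geqslant1$. On $\{u>h_{m-1}\}$ we have $\log_2\log_2u>q_m/2$. Therefore

$$\sum_mN_m\|u_m\|_1\leqslant C\int\Phi(u). \tag{3.2}$$

**Step 2.** We estimate each piece. Apply Lemma 2.5 to $u_m$ with $q=q_m$, and then Lemma 2.7 to the resulting sets $\Lambda_k$ with $N=N_m$. We obtain $W_m,R_m\geqslant0$ such that, for all $k\geqslant1$ and $n\in I_k$,

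$$\begin{aligned}T^nu_m\wedge1&\leqslant2\max_{t\in\Lambda_k}(T^tu_m\wedge1)+W_m\\&\leqslant4\sigma_ku_m+2(N_m+1)2^{-N_m}+2R_m+W_m .\end{aligned} \tag{3.3}$$

Since $\|u_m\|_2^2\leqslant h_m\|u\|_1$, these functions satisfy

$$\int R_m\leqslant CN_m\|u_m\|_1,\qquad \|W_m\|_2\leqslant C2^{-d_m/2}\|u\|_1^{1/2}. \tag{3.4}$$

**Step 3.** We prove (i). Put $R=2\sum R_m$ and $W=\sum W_m$. By (3.2) and (3.4),

$$\int R\leqslant C\int\Phi(u),\qquad \|W\|_2^2\leqslant C\|u\|_1 .$$

The $N_m$ are distinct integers not smaller than $12$, so $\sum_m2(N_m+1)2^{-N_m}<\frac14$. Also $\sum_m\sigma_ku_m=\sigma_ku\leqslant2u^*$. The function $s\mapsto s\wedge1$ is subadditive on $[0,\infty)$, so summing (3.3) over $m$ gives

$$T^nu\wedge1\leqslant8u^*+\tfrac14+R+W,\qquad n\geqslant2 .$$

If $T^nu>1$ for some $n\geqslant2$, then one of $8u^*$, $R$, $W$ is at least $\frac14$. Lemma 2.1(i) and Chebyshev's inequality bound the measure of this event by $C\int\Phi(u)$, because $\Phi(t)\geqslant t$. The indices $n=0,1$ add at most $2\|u\|_1$. This proves (3.1).

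**Step 4.** We prove (ii). If $g\in(I-T)L^2$, then $\sum_n\|T^ng\|_2^2<\infty$ by Lemma 2.4. Hence $T^ng\to\Pi g$ almost everywhere for all $g\in\mathcal D=F(T)+(I-T)L^2$.

Let $u\in L\log\log L$ and $\lambda>0$. For $g\in\mathcal D$,

$$\limsup_n|T^nu-\Pi u|\leqslant\sup_n|T^n(u-g)|+|\Pi(u-g)| .$$

By (i),

$$\mu\Big(\limsup_n|T^nu-\Pi u|>2\lambda\Big)\leqslant C\int\Phi(|u-g|/\lambda).$$

The function $\Phi$ is increasing and satisfies $\Phi(2t)\leqslant C\Phi(t)$ and $\Phi(t)\leqslant C(t+t^2)$. So the right side can be made arbitrarily small: first truncate $u$, then approximate the truncation in $L^2$ by elements of $\mathcal D$. This proves (ii).

**Step 5.** For (iii), apply Lemma 2.6 with $\varepsilon=1$ to $g=|u|\wedge j$. Use $H(g)\leqslant\int g\log(1+g)$, and let $N$ and $j$ tend to infinity. □

**Theorem 3.2.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with*

$$\liminf_{t\to\infty}\frac{\Psi(t)}{t\log\log t}=0. \tag{3.5}$$

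*Then there are a standard probability space, two conditional expectations $P,Q$ on it, and a function $0\leqslant u\in L^1$ with $\int\Psi(u)<\infty$, such that*

$$\limsup_{n\to\infty}\,(PQ)^nu=\limsup_{n\to\infty}\Big(\frac{P+Q}2\Big)^nu=\infty\quad\text{almost everywhere.}$$

*Proof.* Choose $t_1,t_2,\dots\geqslant1/\beta_0$ such that, with $\lambda_k=\log\log t_k$,

$$t_{k+1}\geqslant2t_k,\qquad \lambda_k\geqslant k2^k,\qquad \Psi(t_k)\leqslant2^{-k}t_k\lambda_k .$$

Put $\beta_k=k/(t_k\lambda_k)\leqslant1/t_k$. Let $\Omega_k,P_k,Q_k,E_k$ be given by Lemma 2.8 with $\beta=\beta_k$.

On $\Omega=\prod_k\Omega_k$ with the product measure, let $P$ be the conditional expectation given the product of the $\sigma$-fields of the $P_k$. Define $Q$ likewise. On functions of the $k$-th coordinate they act as $P_k$ and $Q_k$. Set

$$u(\omega)=\tfrac12\sum_kt_k1_{E_k}(\omega_k).$$

Then $\int u\leqslant\sum k/\lambda_k<\infty$. Almost every $\omega$ has $\omega_k\in E_k$ for only finitely many $k$. If $k$ is the largest of them, then $u(\omega)\leqslant t_k$. Hence

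$$\int\Psi(u)\leqslant\Psi(0)+\sum_k\Psi(t_k)\beta_k\leqslant\Psi(0)+\sum_kk2^{-k}<\infty .$$

Let $T$ be either of the two operators. By Lemma 2.8,

$$\sup_nT^nu\geqslant\tfrac12t_k\,c\,\beta_k\lambda_k=\tfrac12ck$$

on an event of probability at least $\frac18$ which depends only on $\omega_k$. These events are independent, so almost every point belongs to infinitely many of them. Thus $\sup_nT^nu=\infty$ almost everywhere. Each $T^nu$ is finite almost everywhere, so the upper limit is infinite too. □

If (3.5) fails, then $\int\Psi(|u|)<\infty$ implies $u\in L\log\log L$. The two theorems therefore decide the question for every nondecreasing $\Psi$.

**Corollary 3.3.** *Let $A_1,\dots,A_l$ be Markov accretive, $r>0$, $a_i>0$ and $\sum a_i=1$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $x_0,u\in L\log\log L$, then the sequence (1.3) converges almost everywhere to $\Pi u$. Here $\Pi$ is the extension to $L^1$ of the orthogonal projection onto $\bigcap_iN(A_i)$.*

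*Conversely, let $\Psi$ be as in Theorem 3.2. Then on some standard probability space there are two Markov accretive operators, a sequence $\{\alpha_n\}$ satisfying (1.2), and a function $0\leqslant x_0=u\in L^1$ with $\int\Psi(u)<\infty$, for which (1.3) with $a_1=a_2=\frac12$ is unbounded almost everywhere.*

*Proof.* By Lemma 2.3, $S$ satisfies (2.1) and $F(S)=\bigcap_iN(A_i)$. Put $\pi_n=\prod_{j<n}(1-\alpha_j)$. Then

$$x_n=\pi_nS^nx_0+\sum_{k<n}c_{n,k}S^ku,\qquad 0\leqslant c_{n,k}\leqslant\alpha_{n-1-k},\qquad \sum_{k<n}c_{n,k}=1-\pi_n .$$

We have $\pi_n\to0$, and $c_{n,k}\to0$ for each fixed $k$. So the first assertion follows from Theorem 3.1(ii).

For the converse, take $P,Q,u$ from Theorem 3.2 and the Markov accretive operators whose resolvents are $P$ and $Q$. Choose $0=n_0<n_1<\cdots$ with strictly increasing gaps such that

$$\mu\Big(\max_{n_k\leqslant n<n_{k+1}}S^nu\leqslant4^k\Big)\leqslant2^{-k}.$$

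For $n_k\leqslant n<n_{k+1}$ define $\alpha_n$ by $(1-\alpha_n)^{n_{k+1}-n_k}=\frac12$. Then $\alpha_n$ is nonincreasing and tends to $0$, and $\pi_n\to0$. So (1.2) holds. On the $k$-th block, $x_n\geqslant\pi_nS^nu\geqslant2^{-k-1}S^nu$. The Borel–Cantelli lemma gives $\limsup x_n=\infty$ almost everywhere. □

**Corollary 3.4.** *Let $P_1,\dots,P_l$ be the conditional expectations given sub-$\sigma$-fields $\mathcal G_1,\dots,\mathcal G_l$ containing the null sets. For every $u\in L\log\log L$,*

$$(P_1P_2\cdots P_l)^nu\to\mathbb E[u\mid\mathcal G_1\cap\dots\cap\mathcal G_l]\quad\text{almost everywhere.}$$

*If $u\in L\log L$, the sequence is dominated by an integrable function.*

*Proof.* By Lemma 2.3 the product satisfies (2.1), and its fixed point set is $\bigcap_iL^2(\mathcal G_i)=L^2(\bigcap_i\mathcal G_i)$. Apply Theorem 3.1. □

**Corollary 3.5.** *Let $\{U_t\}$ be a semigroup of self-adjoint Markov operators, strongly continuous on $L^2$. There is an absolute constant $C$ such that, for $u\in L\log\log L$ and $\lambda>0$,*

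$$\mu\Big(\sup_{t\in\mathbb Q,\,t>0}|U_tu|>\lambda\Big)\leqslant C\int\Phi(|u|/\lambda).$$

*Moreover, $U_tu$ converges almost everywhere as $t\to0$ and as $t\to\infty$ through the rationals. The first limit is $u$.*

*Proof.* Each $U_\delta=U_{\delta/2}^2$ satisfies (2.1) with $K=1$, and every finite set of positive rationals consists of multiples of one $\delta$. So the inequality follows from (3.1).

Write $U_t=e^{-tA}$. For $g$ in the domain of $A$ in $L^2$,

$$|U_tg-g|\leqslant\int_0^t|U_sAg|\,ds,\qquad |U_tAg|\leqslant\int_t^\infty|A^2U_sg|\,ds,$$

and $\|A^2U_sg\|_2\leqslant s^{-2}\|g\|_2$. Hence the first limit exists almost everywhere for functions in the domain of $A$, and the second for functions in $N(A)+R(A)$, where $R(A)$ is the range of $A$. Both spaces are dense in $L^2$, and the argument of Step 4 of Theorem 3.1 applies. □

*Remark 3.6.* For $l=2$, Corollary 3.4 enlarges the convergence classes of [2, 15, 16] to $L\log\log L$, and Theorem 3.2 sharpens the counterexample of [14] to meet it. For $l\geqslant3$, it extends the convergence theorems of [4, 6] from $L^p$, $p>1$, to the same class. That class is again optimal, as one sees by taking $P_3=\dots=P_l=I$.

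Corollary 3.3 gives the exact pointwise counterpart of the theorem of [18] for Markov accretive operators, a constant contraction and a constant resolvent parameter. Its convergence part needs only the two conditions on $\{\alpha_n\}$ that Halpern [8] found to be necessary. Its optimality refers to the whole family of sequences (1.2). A particular sequence can do better: with $\alpha_n=1/(n+2)$ and $x_0=u$, the iterates are Cesàro means, which converge almost everywhere for all $u\in L^1$ by [9]. The proofs use linearity, and we make no claim for nonlinear operators or varying $r_n$.

## References

[1] S. Bortz, M. Egert, O. Saari, *Sobolev contractivity of gradient flow maximal functions*, arXiv:1910.13150.

[2] D. L. Burkholder, Y. S. Chow, *Iterates of conditional expectation operators*, Proc. Amer. Math. Soc., **12** (1961), 490–495.

[3] E. Carneiro, B. F. Svaiter, *On the variation of maximal operators of convolution type*, J. Funct. Anal., **265** (2013), 837–865.

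[4] G. Cohen, *Iterates of a product of conditional expectation operators*, J. Funct. Anal., **242** (2007), 658–668.

[5] G. Cohen, C. Cuny, M. Lin, *Almost everywhere convergence of powers of some positive $L_p$ contractions*, J. Math. Anal. Appl., **420** (2014), 1129–1153.

[6] B. Delyon, F. Delyon, *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France, **127** (1999), 25–41.

[7] H. Ehlich, K. Zeller, *Schwankung von Polynomen zwischen Gitterpunkten*, Math. Z., **86** (1964), 41–44.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] E. Hopf, *The general temporally discrete Markoff process*, J. Rational Mech. Anal., **3** (1954), 13–45.

[10] U. Krengel, *Ergodic Theorems*, de Gruyter, Berlin, (1985).

[11] C. Le Merdy, Q. Xu, *Maximal theorems and square functions for analytic operators on $L^p$-spaces*, J. London Math. Soc., **86** (2012), 343–365.

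[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[13] A. Naor, T. Tao, *Random martingales and localization of maximal inequalities*, J. Funct. Anal., **259** (2010), 731–779.

[14] D. Ornstein, *On the pointwise behavior of iterates of a self-adjoint operator*, J. Math. Mech., **18** (1968), 473–477.

[15] G.-C. Rota, *An "Alternierende Verfahren" for general positive operators*, Bull. Amer. Math. Soc., **68** (1962), 95–102.

[16] E. M. Stein, *On the maximal ergodic theorem*, Proc. Nat. Acad. Sci. U.S.A., **47** (1961), 1894–1897.

[17] T. Tao, *Failure of the $L^1$ pointwise and maximal ergodic theorems for the free group*, Forum Math. Sigma, **3** (2015), e27.

[18] Y. Wang, Y. Li, C. Pan, *Strong convergence of a modified viscosity iteration for common zeros of a finite family of accretive mappings*, J. Nonlinear Sci. Appl., **10** (2017), 4751–4759.

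[19] H. Zegeye, N. Shahzad, *Strong convergence theorems for a common zero of a finite family of m-accretive mappings*, Nonlinear Anal., **66** (2007), 1161–1169.
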